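# Faster algorithms for a class of minimum rank-two cost path problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study paths of minimum rank-two monotonic cost in a network with $n$ nodes and $m$ arcs, when one of the two nonnegative integral vectors defining the cost is binary. Kuno's algorithm takes $O(nm+n^2\log n)$ operations. We show that for every $\varepsilon>0$ there is a $\delta>0$ for which the following bounds hold.

- If $m\ge n^{1+\varepsilon}$ and at most $mn^{-\varepsilon}$ arcs lie on directed cycles where the binary vector vanishes, then $O(mn^{1-\delta})$ operations suffice. This covers acyclic networks and hop-constrained shortest paths at these densities.
- If $m\ge n^{3/2+\varepsilon}$, then $O(mn^{1-\delta}\log C)$ operations suffice for every network, where $C\ge2$ bounds the entries of the other vector.

The algorithms are randomized, succeed with probability at least $1-1/n$, and evaluate the cost function at most $n$ times.

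**Key words:** Global optimization, low rank monotonicity, hop-constrained shortest path, randomized algorithm, min-plus product.

## 1. Introduction

A decision maker who cares about two linear criteria $c^1x$ and $c^2x$ of a route may combine them by a monotonic function $f$. Minimizing $f$ over all paths is $\mathcal{NP}$-hard. Kuno [13] showed that $O(nm+n^2\log n)$ arithmetic operations and $O(n)$ evaluations of $f$ suffice if $c^2$ is binary. His algorithm extends the Bellman–Ford recursion, and the class contains the shortest path problem with a bound on the number of arcs.

The term $nm$ has persisted. It occurs in the parametric algorithms [11,22], which apply to quasiconcave $f$. Faster shortest path routines [5,17] can affect only the term $n^2\log n$, and the almost-linear algorithm for negative lengths [8] does not count arcs. Kociumaka and Polak [12] proved that Bellman–Ford is essentially optimal for hop-constrained paths, assuming hypotheses on all-pairs shortest paths and min-plus convolution.

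Alman and Vassilevska Williams [1] refuted those hypotheses; see [2,15,18] for later algorithms. By repeated squaring, an $O(n^{3-c})$ algorithm for the min-plus product solves Kuno's class in the same time up to logarithmic factors. This beats $nm$ only when $m>n^{2-c}$, that is, for nearly complete networks. The preprint [19] extends these methods to further shapes, including a dense-by-sparse product with $n^{3/2}$ nonzero entries. We know of no earlier polynomial improvement of $nm$ at every polynomial density, even for hop-constrained paths.

In this paper, we obtain such an improvement by randomized algorithms. For $m\ge n^{1+\varepsilon}$, we need $O(mn^{1-\delta})$ operations, provided that at most $mn^{-\varepsilon}$ arcs lie on cycles with $c^2$-value zero. For $m\ge n^{3/2+\varepsilon}$, we remove this proviso at the price of a factor $\log C$, where $C$ bounds the entries of $c^1$. The constant $\delta=\delta(\varepsilon)>0$ is very small, and for $m$ close to $n^2$ repeated squaring saves more.

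Section 2 defines the problem and the two cases. Section 3 shows how to relax an arbitrary arc set on many label vectors in less than one operation per arc and vector. Section 4 applies this to the first case, and Section 5 to the second. Section 6 lists what remains open.

## 2. Minimum rank-two cost path problem

Let $G=(N,A)$ be a directed graph with $n$ nodes, $m$ arcs, and no loops or parallel arcs. Let node $t$ be reachable from node $s\ne t$, and let $X$ be the set of nonnegative flows of value one from $s$ to $t$. We are given nonnegative vectors $c^1,c^2\in Z^m$ and a function $f$ such that

$$f(x)\ge f(y)\quad\text{whenever } c^1x\ge c^1y \text{ and } c^2x\ge c^2y. \tag{2.1}$$

The problem is

(MR2P) minimize $\{f(x)\mid x\in X\cap Z^m\}$.

By flow decomposition and (2.1), some elementary path is optimal. We assume that $c^2$ is binary, and write $A_0$ and $A_+$ for the sets of arcs on which it equals 0 and 1.

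We use a random access machine with $O(\log n)$-bit words and random bits. Numbers derived from $c^1$ are only added, subtracted and compared, each at unit cost. The notation $\tilde O$ hides powers of $\log n$. We may suppose that $n$ is large, since small instances can be solved by [13].

Give each arc the length $w_{uv}=nc^1_{uv}+1$, and consider

[PR($\lambda$)] find a shortest $s$-$t$ walk that uses arcs of $A_+$ at most $\lambda$ times.

LEMMA 2.1. *Choose an optimal solution $Q_\lambda$ to each feasible [PR($\lambda$)], $0\le\lambda<n$. These walks are elementary, and one of them solves (MR2P).*

*Proof.* Deleting a cycle shortens a walk and keeps it feasible, so each $Q_\lambda$ is elementary. Let $P$ be an elementary optimal path of (MR2P), and put $\lambda=c^2(P)$. Then

$$nc^1(Q_\lambda)\le w(Q_\lambda)\le w(P)<nc^1(P)+n.$$

Hence $c^1(Q_\lambda)\le c^1(P)$. Since also $c^2(Q_\lambda)\le c^2(P)$, the claim follows from (2.1). □

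Let $U$ be one plus the sum of all lengths; it will stand for infinity. A *label vector* is a map $d:N\to\{0,\dots,U\}$. To *relax* an arc set $F$ on $d$ is to replace all $d(v)$ simultaneously by

$$\min\bigl(\{d(v)\}\cup\{d(u)+w_{uv}\mid (u,v)\in F\}\bigr).$$

The *closure* of $d$ is $d^*(v)=\min_u\{d(u)+\operatorname{dist}_0(u,v)\}$, where $\operatorname{dist}_0$ is the distance in $(N,A_0)$. With each label we record the arc that last lowered it.

Let $m_0$ be the number of arcs that lie on directed cycles of $(N,A_0)$, and let $C\ge2$ bound the entries of $c^1$. For a fixed $\varepsilon\in(0,1]$, we treat two cases:

Case A. $m\ge n^{1+\varepsilon}$ and $m_0\le mn^{-\varepsilon}$;

Case B. $m\ge n^{3/2+\varepsilon}$.

Note that $m_0=0$ if $G$ is acyclic or if $c^2$ is the vector of ones.

## 3. Simultaneous relaxation of arcs

We reduce relaxation to many short inner products on a common arc set. As in [1,2], each is computed as a term shared with other inner products, minus a structured correction. To obtain sharing on an arbitrary sparse arc set, we use a code. The parameters introduced in each subsection are local to it unless stated otherwise.

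### 3.1. A LOCALLY DECODABLE CODE

The code is decoded along lines, like the Reed–Muller code [21], and only up to a small space of errors, an idea known from private information retrieval [9]. We bound that space by counting monomials of atypical degree, as in [4,6].

For a prime $q$ and integers $k,r\ge1$, put

$$\mathbb F=\mathbb F_q,\qquad T=\mathbb F^r,\qquad W=|T|,\qquad \Omega=(\mathbb F^k)^r.$$

For $\alpha\in T$ and $a\in\Omega$, write $\alpha\cdot a=(\alpha_1a_1,\dots,\alpha_ra_r)\in\Omega$.

LEMMA 3.1. *Given $\theta\in(0,1)$ and $k\ge1$, there are a prime $q$ and $\eta\in(0,1)$ such that, for every $r$, the following can be constructed in $|\Omega|^{O(1)}$ time:*

- *a set $\Gamma\subseteq\Omega$ with $\lceil|\Omega|^{1-\theta}\rceil$ elements;*
- *a linear space $L$ of functions $T\to\mathbb F$, with $\dim L\le3W^{1-\eta}$;*
- *a linear map that encodes each family $(x_a)_{a\in\Gamma}$ of functions $T\to\mathbb F$ as a function $\hat x:T\times\Omega\to\mathbb F$.*

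*For all $a\in\Gamma$ and $b\in\Omega$, they satisfy*

$$\bigl(\alpha\mapsto\hat x(\alpha,\,b+\alpha\cdot a)-x_a(\alpha)\bigr)\in L. \tag{3.1}$$

*Proof.* Put $\xi=\theta/6$. Take a large integer $h$, a prime $q$ with $2kh/\xi\le q\le5kh/\xi$, and a set $H\subseteq\mathbb F$ of $h$ elements. A greedy choice gives at least $(h^{k(1-3\xi)}/2)^r$ words in $(H^k)^r$, any two of which differ in at least $3\xi r$ of the $r$ positions. If $h$ is large in terms of $k$ and $\theta$, this number is at least $q^{k(1-\theta)r}$. Let $\Gamma$ consist of the required number of these words.

The monomials $\alpha^\beta$ with $\beta\in\{0,\dots,q-1\}^r$ form a basis of the functions on $T$. Write $|\beta|=\sum_i\beta_i$ and $\mu=r(q-1)/2$. Call position $i$ *small* if $\beta_i<kh$. Call $\beta$ *atypical* if $\bigl||\beta|-\mu\bigr|\ge\xi r/2$ or more than $\xi r$ positions are small.

For uniformly random $\beta$, each position is small with probability at most $\xi/2$. By Hoeffding's inequality, $\beta$ is atypical with probability at most $3\exp(-\xi^2r/(2q^2))$. Let $L$ be the span of the atypical monomials. Its dimension is as claimed, with $\eta=\xi^2/(2q^2\ln q)$.

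Fix $a\in\Gamma$ and a typical $\beta$, and let $I$ be the set of positions that are not small. For $i\in I$, let $\ell_i$ be the Lagrange polynomial that equals 1 at $a_i$ and 0 elsewhere on $H^k$. Its degree is less than $kh\le\beta_i$. Therefore

$$p_i(\alpha_i,z_i)=\alpha_i^{\beta_i}\,\ell_i(z_i/\alpha_i)$$

is a homogeneous polynomial of degree $\beta_i$. Define

$$\varphi_{a,\beta}(\alpha,z)=\prod_{i\notin I}\alpha_i^{\beta_i}\sum_{S\subseteq I,\ |S|<\xi r}\ \prod_{i\in S}(\alpha_i^{\beta_i}-p_i)\prod_{i\in I\setminus S}p_i. \tag{3.2}$$

Substitute $z=b+\alpha\cdot a'$ with $a'\in\Gamma$. Then $p_i$ becomes a polynomial in $\alpha_i$ of degree at most $\beta_i$. Its coefficient of $\alpha_i^{\beta_i}$ is 1 if $a'_i=a_i$, and 0 otherwise.

Suppose first that $a'=a$. If (3.2) were summed over all $S\subseteq I$, the result would be $\alpha^\beta$. Every omitted term has at least $\xi r$ factors $\alpha_i^{\beta_i}-p_i$, each of degree less than $\beta_i$. Thus $\alpha^\beta-\varphi_{a,\beta}$ has total degree at most $|\beta|-\xi r$.

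Suppose next that $a'\ne a$. For each $S$ in (3.2), the two words differ in more than $\xi r$ positions of $I\setminus S$. At each of them $p_i$ has degree less than $\beta_i$. Thus $\varphi_{a,\beta}$ itself has total degree at most $|\beta|-\xi r$.

In both cases every individual degree is less than $q$, and $|\beta|-\xi r<\mu-\xi r/2$. The polynomial in question therefore lies in $L$.

Now write $x_a=\sum_\beta x_{a,\beta}\alpha^\beta$, and set

$$\hat x=\sum_{a\in\Gamma}\ \sum_{\beta\text{ typical}}x_{a,\beta}\,\varphi_{a,\beta}.$$

The atypical part of $x_a$ lies in $L$, so (3.1) follows. Evaluating the definitions directly takes $|\Omega|^{O(1)}$ time. □

### 3.2. INNER PRODUCTS ALONG ARCS

We need the following theorem of Lotti and Romani [14]. Over any fixed field, for every $\zeta>0$, there is an integer $R$ such that a $W^R\times W$ matrix can be multiplied by a $W\times W$ matrix in $O(W^{R+1+\zeta})$ operations. By cutting and padding, the product of an $M\times W$ matrix and a $W\times W$ matrix then costs

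$$O(MW^{1+\zeta}+W^{R+1+\zeta}). \tag{3.3}$$

LEMMA 3.2. *For every $\varepsilon\in(0,1]$ there are a prime $q$ and $\sigma\in(0,\varepsilon)$ with the following property. Let $E$ be a list of pairs from $\{1,\dots,n\}^2$. Suppose that we have $B\ge n^\varepsilon$ instances, each assigning vectors $x_u,y_v\in\mathbb F_q^D$ to all $u,v\le n$, where $D\le n^\sigma$. Then the inner products $\langle x_u,y_v\rangle$, for all $(u,v)\in E$ and all instances, can be computed in time*

$$\tilde O\bigl(B(|E|\,n^{\sigma/10}+n^{1+\varepsilon})\bigr).$$

*Proof.* Put $\theta=\varepsilon/4$ and fix an integer $k>4/\varepsilon$. Take $q,\eta$ and the notation of Lemma 3.1, and take $R$ for $\zeta=\eta/20$. Let $J$ be a large constant, to be fixed at the end. Let $r$ be the least integer with $|\Omega|^{(1-\theta)J}\ge n$, and put $\sigma=\eta/(2kJ(1-\theta))$. Then

$$|\Gamma|^J\ge n,\qquad|\Omega|^J=O(n^{1+\varepsilon/2}),\qquad W^{2J}=O(n^{3\varepsilon/4}),\qquad W^\eta=\Theta(n^{2\sigma}).$$

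For large $n$ we have $D\dim L\le W$. After padding, the indices $u,v$ range over $\Gamma^J$, and $B$ is a multiple of $W^{2J}$. By Gaussian elimination, find $T_0\subseteq T$ with $|T_0|=\dim L$ and functions $\psi_\gamma$, $\gamma\in T_0$, such that

$$l(\alpha)=\sum_{\gamma\in T_0}l(\gamma)\psi_\gamma(\alpha)\quad\text{for all }l\in L. \tag{3.4}$$

A *batch of depth $j$* is a problem of the stated kind with index set $\Gamma^{J-j}$ and $B/W^{2j}$ instances. The input is a batch of depth 0. A batch of depth $J$ has only one possible pair, so we compute one inner product per instance and copy it to the list.

Consider a batch of depth $j<J$. Write its indices as $u=(u_1,u_2)$ and $v=(v_1,v_2)$, with $u_1,v_1\in\Gamma$. Divide its instances into blocks of $W^2$, indexed by $(\alpha,\alpha')\in T^2$. Within a block, $x_u$ and $y_v$ are functions of $(\alpha,\alpha')$.

For each fixed $u_2$ and $\alpha'$, encode the family $(x_{(a,u_2)}(\cdot,\alpha'))_{a\in\Gamma}$ coordinate by coordinate. This gives vectors $\hat x_{u_2}(\alpha,\alpha',z)$. Encode the $y$'s in the same way, but as functions of $\alpha'$, to obtain $\hat y_{v_2}(\alpha,\alpha',z)$. For a listed pair $e=(u,v)$, put

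$$z_e=\alpha\cdot u_1+\alpha'\cdot v_1,\qquad X_e=\hat x_{u_2}(\alpha,\alpha',z_e),\qquad Y_e=\hat y_{v_2}(\alpha,\alpha',z_e).$$

Apply (3.1) with $b=\alpha'\cdot v_1$. It shows that each coordinate of $X_e-x_u$ lies in $L$ as a function of $\alpha$. Likewise, each coordinate of $Y_e-y_v$ lies in $L$ as a function of $\alpha'$. At every $(\alpha,\alpha')$ we have

$$\langle x_u,y_v\rangle=\langle X_e,Y_e\rangle-\langle X_e-x_u,\,Y_e\rangle-\langle x_u,\,Y_e-y_v\rangle. \tag{3.5}$$

We compute the first term recursively. For each $(\alpha,\alpha',z)$, form a batch of depth $j+1$. It has one instance per block, with vectors $\hat x_{u_2}(\alpha,\alpha',z)$ and $\hat y_{v_2}(\alpha,\alpha',z)$. Its list contains $(u_2,v_2)$ once for every $e$ with $z_e=z$ at this $(\alpha,\alpha')$.

By (3.4), the second inner product in (3.5) equals

$$\sum_{\gamma\in T_0}\sum_{i=1}^D\bigl[(X_e-x_u)(\gamma,\alpha')_i\bigr]\cdot\bigl[\psi_\gamma(\alpha)\,Y_e(\alpha,\alpha')_i\bigr]. \tag{3.6}$$

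The function $Y_e$ depends on $e$ only through $(u_1,v)$, so we group the pairs by $(u_1,v)$. For a fixed group, block and $\alpha'$, expression (3.6) is a matrix product. Its rows are the pairs $e$, its columns are the $W$ points $\alpha$, and its inner dimension is $D\dim L\le W$. Writing down the two factors and multiplying them takes the time (3.3). The third inner product is handled in the same way, grouping by $u$ and exchanging $\alpha$ and $\alpha'$.

It remains to add up the costs. Summed over the batches of depth $j$, the number of listed pairs times the number of instances is $B|E|$. The corresponding sum for indices is

$$B|\Omega|^j|\Gamma|^{J-j}\le B|\Omega|^J.$$

The first term of (3.3) and the distribution of the pairs cost $\tilde O(W^\zeta)=\tilde O(n^{\sigma/10})$ per pair and instance. There are at most $|\Gamma|+1$ groups per index. Hence the second term of (3.3), the encoding and the work at depth $J$ cost $O(|\Omega|^c)$ per index and instance, where $c$ depends on $R$ but not on $J$. We choose $J$ so large that $|\Omega|^c=O(n^{\varepsilon/2})$, and that the construction in Lemma 3.1 takes $O(n)$ time. Summing over the $J+1$ depths gives the bound. □

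### 3.3. RELAXATION

The next proof combines random sampling as in [10] with Fredman's rearrangement of a comparison [7]. The latter was used for a related reduction in [3].

LEMMA 3.3. *For every $\varepsilon\in(0,1]$ there is $\delta\in(0,\varepsilon]$ with the following property. Let $F\subseteq A$ have its end nodes in a given set of $\nu$ nodes, and let $n^\varepsilon\le B\le n$. Then $F$ can be relaxed on $B$ label vectors in expected time*

$$\tilde O\bigl(B(|F|\,n^{-\delta}+\nu n^\varepsilon)\bigr),$$

*with error probability at most $n^{-10}$.*

*Proof.* If $\nu\le n^\varepsilon$, then $|F|\le\nu n^\varepsilon$ and we relax directly. Otherwise take $q,\sigma$ from Lemma 3.2 for $\varepsilon/2$, and put $g=\lfloor\nu^{\sigma/4}\rfloor$. Note that $g^3\le\nu^\sigma\le n^{\varepsilon/2}$. Let $d_1,\dots,d_B$ be the label vectors.

*Step 1.* Sample each arc with probability $1/g$, and let $d'_i$ result from relaxing the sample on $d_i$. For $e=(u,v)\in F$, put

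$$S(e,i)=d_i(u)+w_e-d'_i(v).$$

It remains to find the *improving* pairs $(e,i)$, those with $S(e,i)<0$. For fixed $v$ and $i$, order the arcs entering $v$ by $d_i(u)+w_e$. Improving arcs precede the first sampled arc. The expected number of improving pairs is therefore at most $g\nu B$.

*Step 2.* Draw $g^2$ indices independently and uniformly from $\{1,\dots,B\}$. For each $e$, let $r(e)$ be a drawn index minimizing $S(e,\cdot)$. If $S(e,r(e))<0$, examine all $B$ pairs $(e,i)$ and discard $e$. In expectation, these examinations cost at most $g^2$ per improving pair.

For a remaining arc, call $(e,i)$ a *candidate* if $S(e,i)<S(e,r(e))$. Every improving pair of such an arc is a candidate. The expected number of candidates is at most $|F|B/g^2$. With $r=r(e)$, the condition for a candidate reads

$$d_i(u)-d_r(u)<d'_i(v)-d'_r(v). \tag{3.7}$$

*Step 3.* Fix a drawn index $r$, and let $F_r$ consist of the remaining arcs with $r(e)=r$. For each $i$, sort the $2\nu$ numbers that can occur in (3.7). Replace them by their ranks $a_i(u)$ and $b_i(v)$, giving equal numbers equal ranks. Considering the highest differing bit, we see that (3.7) holds if and only if

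$$\lfloor a_i(u)/2^\ell\rfloor+1=\lfloor b_i(v)/2^\ell\rfloor \tag{3.8}$$

for some $0\le\ell\le\log_2(2\nu)$.

Choose a uniformly random map $\chi$ from $\{0,\dots,2\nu+1\}$ to a set of $g^2$ symbols. Divide the indices $i$ into groups of at most $g$. For each $\ell$ and each group, form vectors whose coordinates are pairs (index in the group, symbol). Choose independent uniform $\tau_i\in\mathbb F_q$.

The vector $x_u$ has entry $\tau_i$ at $(i,\chi(\lfloor a_i(u)/2^\ell\rfloor+1))$. The vector $y_v$ has entry 1 at $(i,\chi(\lfloor b_i(v)/2^\ell\rfloor))$. All other entries are zero. Thus $\langle x_u,y_v\rangle$ is the sum of $\tau_i$ over those $i$ in the group for which the two sides of (3.8) receive the same symbol.

The vectors have dimension at most $g^3\le\nu^\sigma$, and there are at least $\nu^{\varepsilon/2}$ groups. We compute the inner products on $F_r$ by Lemma 3.2, with the groups as instances. Whenever one is nonzero, we examine that arc for all indices in that group. We repeat this $\lceil13\log_2n\rceil$ times with new $\tau_i$.

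A given candidate is examined in each repetition with probability at least $1/2$. There are at most $n^3$ pairs, so the error probability is at most $n^{-10}$. For a pair that is not a candidate, the symbols agree with probability $1/g^2$ for each $\ell$. Hence the examinations in Step 3 cost $\tilde O(|F|B/g)$ in expectation.

Summed over all $r$, the calls to Lemma 3.2 cost

$$\tilde O\bigl(B|F|\nu^{\sigma/10}/g+gB\nu^{1+\varepsilon/2}\bigr).$$

All other work costs $\tilde O(B|F|/g+g^3B\nu)$ in expectation. Since $\nu>n^\varepsilon$, we may take $\delta=\varepsilon\sigma/7$. □

## 4. Hub algorithm for Case A

Kuno's recursion produces one label vector at a time, whereas Lemma 3.3 needs many. We therefore replace one long recursion by many short ones, started at randomly sampled nodes in the manner of Ullman and Yannakakis [20].

Let $\delta_0\le\varepsilon/4$ be given by Lemma 3.3 for $\varepsilon/4$. In this section and the next, put

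$$\Delta=m/n,\qquad K=\lceil n^{\delta_0/5}\rceil,\qquad h=\lceil K^2n/\Delta\rceil,\qquad B=2+\lceil3(n/h)\ln n\rceil.$$

In both cases $n^\varepsilon\le\Delta\le n$. For large $n$, it follows that

$$n^{\varepsilon/4}\le\Delta/K^2\le B\le n,\qquad B=\tilde O(\Delta/K^2),\qquad hB=\tilde O(n). \tag{4.1}$$

### 4.1. AUXILIARY NETWORK

Choose *hubs* $z_1=s$, $z_2=t$, and independent uniformly random nodes $z_3,\dots,z_B$. For $0\le\mu\le h$, let $d_i^\mu(v)$ be the shortest length of a walk from $z_i$ to $v$ that uses arcs of $A_+$ at most $\mu$ times. If there is no such walk shorter than $U$, set $d_i^\mu(v)=U$.

Consider the last arc of $A_+$ on such a walk, as in [13, Lemma 4.1]. We see that $d_i^\mu$ is obtained from $d_i^{\mu-1}$ by relaxing $A_+$ and taking the closure.

The auxiliary network has the hubs as nodes. For each $\mu=1,\dots,h$, it has an arc from $z_i$ to $z_j$ of length $d_i^\mu(z_j)$ that consumes $\mu$ units. Put $D^0(j)=d_1^0(z_j)$ and, for $\lambda\ge1$,

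$$D^\lambda(j)=\min\{D^{\lambda-\mu}(i)+d_i^\mu(z_j)\mid1\le i\le B,\ 1\le\mu\le\min(h,\lambda)\}. \tag{4.2}$$

LEMMA 4.1. *With probability at least $1-1/n$, the number $D^\lambda(2)$ is the optimal value of every feasible [PR($\lambda$)], $0\le\lambda<n$.*

*Proof.* A value $D^\lambda(2)<U$ is the length of a feasible walk, so it suffices to prove the upper bound. Fix an optimal path $Q_\lambda$ for each feasible $\lambda$. A given set of $h$ nodes contains no hub with probability at most $n^{-3}$. Hence, with probability at least $1-1/n$, every $h$ consecutive nodes of every $Q_\lambda$ include a hub.

In that event, cut $Q_\lambda$ at its hubs into segments of at most $h$ arcs. If $Q_\lambda$ has no arc of $A_+$, then $D^0(2)\le w(Q_\lambda)$. Otherwise, merge segments having no arc of $A_+$ into adjacent ones, until each has between 1 and $h$ such arcs. Applying (4.2) along the segments gives $D^{\lambda'}(2)\le w(Q_\lambda)$, where $\lambda'=c^2(Q_\lambda)\le\lambda$. Finally, taking $i=j$ and $\mu=1$ in (4.2) shows that $D^\lambda(j)$ is nonincreasing in $\lambda$. □

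### 4.2. DESCRIPTION OF THE ALGORITHM

**algorithm** HUB_RHS
**begin**
&emsp;draw the hubs $z_1,\dots,z_B$;
&emsp;for each $i$, let $d_i$ be 0 at $z_i$ and $U$ elsewhere;
&emsp;**for** $\mu=0,\dots,h$ **do begin**
&emsp;&emsp;**if** $\mu>0$ **then** relax $A_+$ on $d_1,\dots,d_B$ by Lemma 3.3;
&emsp;&emsp;replace $d_1,\dots,d_B$ by their closures, and store them as $d_1^\mu,\dots,d_B^\mu$
&emsp;**end**;
&emsp;**for** $\lambda=0,\dots,n-1$ **do begin**
&emsp;&emsp;compute $D^\lambda(j)$ for all $j$;
&emsp;&emsp;**if** $D^\lambda(2)<U$ **then** trace back a walk of this length, giving up after $n$ arcs
&emsp;**end**
**end**;

We call one pass of the first loop a *round*. To bound expected times, we consider the *ideal run*, in which any erroneous answer from Lemma 3.3 is corrected at no cost. An actual run agrees with it until the first error.

LEMMA 4.2. *Suppose that the closures in the ideal run take expected time at most $T_0\le n^5$ in total. Then (MR2P) can be solved with probability at least $1-1/n$ in $\tilde O(nm/K+T_0)$ operations and at most $n$ evaluations of $f$.*

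*Proof.* By (4.1), the rounds handle $\tilde O(n)$ label vectors in all. Relaxing $A_+$ costs

$$\tilde O(mn^{-\delta_0}+n^{1+\varepsilon/4})=\tilde O(m/K)$$

per vector. Recursion (4.2) costs $O(nhB^2)=\tilde O(nm/K^2)$, and tracing the walks costs $O(n^2)$.

Stop a run when it exceeds four times the resulting bound on its expected time. It then makes $O(n^6)$ calls to Lemma 3.3. By that lemma, Lemma 4.1 and Markov's inequality, it solves all feasible [PR($\lambda$)] with probability at least $1/2$.

Make $\lceil\log_2n\rceil$ independent runs, and keep for each $\lambda$ the shortest feasible walk found. Evaluate $f$ on these walks and return the best one. The argument of $f$ is kept in one array, in which $O(n)$ entries change between evaluations. Lemma 2.1 completes the proof. □

THEOREM 4.3. *For every $\varepsilon\in(0,1]$ there is $\delta>0$ such that, in Case A, (MR2P) with binary $c^2$ can be solved with probability at least $1-1/n$ in $O(mn^{1-\delta})$ operations and at most $n$ evaluations of $f$.*

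*Proof.* List the strongly connected components of $(N,A_0)$ in topological order. We compute the $B$ closures of a round by the usual recursion on this list.

For a single component, run Dijkstra's algorithm inside it from the current labels, once per vector. For a longer list, process its first half, relax the arcs of $A_0$ from the first half to the second by Lemma 3.3, and process the second half. Every component is processed after all arcs entering it have been relaxed with final labels. The result is therefore the closure.

The components contain $m_0$ arcs in total, and each other arc of $A_0$ occurs in one relaxation. Each node belongs to $O(\log n)$ subproblems. The expected cost per vector is thus

$$\tilde O(m_0+mn^{-\delta_0}+n^{1+\varepsilon/4})=\tilde O(m/K).$$

Apply Lemma 4.2 with $T_0=\tilde O(nm/K)$, and take $\delta=\delta_0/6$. □

The proof finds optimal solutions to all [PR($\lambda$)]. Taking $A_+=A$, we obtain the following.

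COROLLARY 4.4. *For every $\varepsilon\in(0,1]$ there is $\delta>0$ with the following property. In a network with nonnegative integral lengths and $m\ge n^{1+\varepsilon}$, shortest $s$-$t$ paths with at most $\lambda$ arcs can be found for all $\lambda$ in $O(mn^{1-\delta})$ operations in total, with probability at least $1-1/n$.*

## 5. Deferred relaxation algorithm for Case B

If $(N,A_0)$ has large strongly connected components, different label vectors settle their nodes in different orders. We let Dijkstra's algorithm postpone relaxations, as in [16], until many vectors need the same arcs relaxed.

An arc can be postponed by as much as its reduced length. As Orlin and Végh [17] do, we use a potential to make the network behave like an undirected one. Here the potential is learned from the closures already computed.

We may assume $\log C\le n$, since otherwise the algorithm of [13] meets the bound we claim. Put $\Lambda=\log(nC)$. All arcs in this section belong to $A_0$, and the analysis concerns the ideal run.

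### 5.1. POTENTIALS AND PIECES

We maintain an integer $k$ and a potential $\pi$, initially $k=1$ and $\pi=0$. The *reduced length* of $e=(u,v)$ is

$$\rho_e=kw_e+\pi(u)-\pi(v).$$

For a closure $p$, the *slack* $w_e+p(u)-p(v)$ lies between 0 and $2U$. Call $e$ *loose* for $p$ if its slack exceeds $\rho_e$. Call $p$ *irregular* if more than $m/K$ arcs are loose for it.

After each round, we choose one of its $B$ closures $p$ uniformly at random and count its loose arcs. If $p$ is irregular, we set $k:=k+1$ and $\pi:=\pi+p$. This adds the slacks of $p$ to the reduced lengths. Hence $1\le\rho_e\le2kU$ at all times.

LEMMA 5.1. *We always have $k=O(K\Lambda)$. The expected number of irregular closures over all rounds is $\tilde O(\Lambda n/K)$.*

*Proof.* An update decreases no reduced length and at least doubles more than $m/K$ of them. Therefore

$$(k-1)m/K\le m\log_2(2kU).$$

Since $k\le h+2$ and $\log U=O(\Lambda)$, the first claim follows.

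The probability of an update after a round is the fraction of its closures that are irregular. The expected number of irregular closures is thus $B$ times the expected number of updates. This is $O(BK\Lambda)$, which is $\tilde O(\Lambda n/K)$ by (4.1) and $\Delta\le n$. □

At the start of each round we partition the arcs. An arc has *scale* $j$ if $2^j\le\rho_e<2^{j+1}$; there are $O(\Lambda)$ scales. A *bundle* consists of all arcs with a given tail and a given scale.

Choose a uniformly random set of $\lceil nK/\Delta\rceil$ nodes as *centers*. A bundle is *free* if none of its arcs ends at a center. For any other bundle, choose uniformly one of its arcs that ends at a center, and call it the *link* of the bundle. A *piece* is the union of all bundles of one scale whose links end at one center. There are $O(\Lambda nK/\Delta)$ pieces.

A bundle of $a$ arcs is free with probability at most $(1-K/\Delta)^a$, and $a(1-K/\Delta)^a\le\Delta/K$. So the expected number of arcs in free bundles is $O(\Lambda m/K)$. By symmetry, each arc in a bundle of size $a$ is its link with probability at most $1/a$. Consequently, for any closure $p$ determined before these random choices,

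$$\mathbb E[\text{number of arcs in bundles with a loose link}]\le\text{number of loose arcs}. \tag{5.1}$$

### 5.2. DESCRIPTION OF THE ALGORITHM

The *key* of a node is $\kappa(v)=kd(v)-\pi(v)$, where $d$ is the current label vector. Let $\kappa^*(v)=kd^*(v)-\pi(v)$ be its final key. Relaxing $(u,v)$ offers $v$ the key $\kappa(u)+\rho_{uv}$. A heap holds the keys of unsettled nodes and the *deadlines* of pieces that have pending arcs.

**algorithm** DEFERRED_CLOSURE
**begin**
&emsp;**while** some node is unsettled **do begin**
&emsp;&emsp;remove a smallest item from the heap;
&emsp;&emsp;**if** it is a node $u$ **then begin**
&emsp;&emsp;&emsp;settle $u$, relax its free bundles, and mark its other bundles pending;
&emsp;&emsp;&emsp;give deadline $\kappa(u)+2^j$ to each piece of scale $j$ that has pending arcs but no deadline
&emsp;&emsp;**end else begin**
&emsp;&emsp;&emsp;let $F$ be the piece whose deadline was removed;
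&emsp;&emsp;&emsp;**if** fewer than $|F|/K^2$ of its arcs are pending **then** relax them directly
&emsp;&emsp;&emsp;**else** request a relaxation of all of $F$, and wait for it;
&emsp;&emsp;&emsp;clear the pending marks in $F$
&emsp;&emsp;**end**
&emsp;**end**
**end**;

We call the treatment of a deadline a *flush*.

LEMMA 5.2. *DEFERRED_CLOSURE computes $d^*$ and makes at most $K^2$ requests per piece. Unless $d^*$ is irregular, it relaxes $O(\Lambda m/K)$ arcs directly in expectation.*

*Proof.* We show by induction that, when an item of value $\vartheta$ is removed, every unsettled node $v$ has $\kappa^*(v)\ge\vartheta$. Labels never fall below $d^*$. The assertion therefore implies that nodes are settled with their final keys, in nondecreasing order.

Take a path attaining $d^*(v)$, and let $x$ be its first unsettled node. If $x$ starts the path, or the preceding arc has been relaxed since its tail was settled, then $\kappa(x)=\kappa^*(x)$. Otherwise the preceding arc $(u,x)$ is pending, in a piece of some scale $j$. The deadline of that piece was set by $u$ or by a node settled earlier. It is thus at most $\kappa^*(u)+2^j\le\kappa^*(x)$. In either case $\vartheta\le\kappa^*(x)\le\kappa^*(v)$, as asserted.

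Each arc becomes pending only once. Since a request on $F$ clears at least $|F|/K^2$ marks, there are at most $K^2$ such requests.

Now fix a piece $F$ of scale $j$ with center $z$. In a flush with deadline $\vartheta$, all tails have keys in $[\vartheta-2^j,\vartheta]$. Nodes settled afterwards have keys at least $\vartheta$. Successive deadlines of $F$ are therefore at least $2^j$ apart.

If a link $e=(u,z)$ is not loose for $d^*$, then

$$0\le\kappa^*(u)+\rho_e-\kappa^*(z)=k\bigl(w_e+d^*(u)-d^*(z)\bigr)\le k\rho_e.$$

It follows that $|\kappa^*(u)-\kappa^*(z)|\le k2^{j+1}$. Thus at most $4k+2$ flushes of $F$ contain a bundle whose link is not loose. Each relaxes fewer than $|F|/K^2$ arcs directly. Over all pieces this is $O(km/K^2)=O(\Lambda m/K)$ arcs.

All other flushes consist of bundles with loose links. The vector $d^*$ does not depend on the centers and links of the current round, so (5.1) bounds their expected total size by $m/K$. Adding the free bundles proves the lemma. □

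In a round, we run $B$ copies of DEFERRED_CLOSURE, one for each label vector. Put $B_0=\lceil n^{\varepsilon/4}\rceil$. Whenever $B_0$ copies are waiting for the same piece, we serve them together by Lemma 3.3. If all unfinished copies are waiting and no piece has $B_0$ of them, we finish these copies by ordinary runs of Dijkstra's algorithm.

THEOREM 5.3. *For every $\varepsilon\in(0,1]$ there is $\delta>0$ such that, in Case B, (MR2P) with binary $c^2$ can be solved with probability at least $1-1/n$ in $O(mn^{1-\delta}\log C)$ operations and at most $n$ evaluations of $f$.*

*Proof.* We bound the expected cost of the closures. Multiplication by $k$ takes $O(\log n)$ additions, and the scale thresholds are obtained by doubling. Since $\Delta^2\ge n^{1+2\varepsilon}$, for large $n$ we have

$$K^4n^{1+\varepsilon/4}\le\Delta^2. \tag{5.2}$$

*Requests.* By Lemmas 3.3 and 5.2, serving requests and updating the heaps costs, per vector,

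$$\tilde O\Bigl(K^2\sum_F\bigl(|F|n^{-\delta_0}+n^{1+\varepsilon/4}\bigr)\Bigr)=\tilde O\bigl(K^2mn^{-\delta_0}+\Lambda K^3n^{2+\varepsilon/4}/\Delta\bigr).$$

By the choice of $K$ and (5.2), this is $\tilde O(\Lambda m/K)$.

*Direct work.* This costs $\tilde O(\Lambda m/K)$ per vector by Lemma 5.2, except for irregular closures. Each of those costs $\tilde O(m)$, and Lemma 5.1 bounds their expected number by $\tilde O(\Lambda n/K)$.

*Unfinished copies.* In each round, at most $B_0$ copies per piece are finished by Dijkstra's algorithm. By (5.2) and (4.1), their number is

$$O(\Lambda n^{1+\varepsilon/4}K/\Delta)=O(\Lambda\Delta/K^3)=O(\Lambda B/K).$$

Each costs $\tilde O(m)$.

*Preparation.* Forming the pieces and testing one closure for irregularity costs $\tilde O(m)$ per round.

There are $h+1=O(n/K)$ rounds and $\tilde O(n)$ vectors in all. The total is therefore $\tilde O(\Lambda nm/K)$. Apply Lemma 4.2, and take $\delta=\delta_0/6$. □

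## 6. Concluding remark

We have lowered the term $nm$ for binary $c^2$ by a polynomial factor in two cases. Case A allows every polynomial density and arbitrary nonnegative integral $c^1$. Case B allows every network with $m\ge n^{3/2+\varepsilon}$, and the gain is polynomial whenever $\log C=n^{o(1)}$. Both algorithms find all the paths $Q_\lambda$ before evaluating $f$, so one run serves any number of cost functions satisfying (2.1).

We have not improved the bound for $m=n^{1+o(1)}$. Nor have we done so for $m\le n^{3/2}$ when many arcs lie on cycles of $(N,A_0)$. There the number of pieces, about $n/\Delta$, exceeds the number of hubs, about $\Delta$, and requests need not accumulate. It also remains open whether the factor $\log C$ and the randomization can be removed.
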